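# O(log log n) Copies per Robot for Task Assignment with Deadlines and Robot-Dependent Durations, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study multi-robot task assignment in which all tasks are available at time zero and each must be finished by its deadline. Durations and payoffs depend on the robot, and each robot has a budget on its number of tasks. Since feasibility is NP-hard, we ask how much the fleet must be enlarged before an efficient algorithm can meet every deadline. Let $n$ bound the numbers of robots and tasks. We give a centralized randomized algorithm that runs in expected polynomial time. Whenever the original fleet can finish all tasks, it finishes them with $O(\log\log n)$ copies of each robot, each copy having the original budget, and collects at least the optimal payoff of the original fleet. We also prove that, for some $\varepsilon>0$, no polynomial-time algorithm achieves this with $\varepsilon\log\log n$ copies, unless NP has randomized quasi-polynomial-time algorithms. The lower bound needs neither payoffs nor budgets, but it uses exponentially large deadlines. Under this assumption, the best approximation ratio for the number of copies is $\Theta(\log\log n)$.**

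## I. INTRODUCTION

In package handling or disaster response, a late task is often a failed task. A planner may be unable to move a deadline or speed up a robot, but it can deploy more robots of each type. It therefore needs to know how many additional robots suffice to complete every task on time.

Luo, Chakraborty and Sycara [1] showed that, with unit durations, the deadline problem is a network flow problem, and they gave an almost-optimal auction for it. They closed by asking about different durations, and about whether approximation for one robot carries over to the team. Their later work [2] gives a factor 2 for the total payoff. A payoff guarantee, however, does not ensure that all tasks are finished, as the formulation in [1] requires.

This paper considers the following problem: *Task $j$ has deadline $d_j$. Robot $i$ needs time $p_{ij}$ for it, earns $a_{ij}$, and can perform at most $N_i$ tasks, one at a time. Using at most $c$ copies of each robot, finish every task by its deadline and earn at least the optimal payoff of the original fleet. How small can $c$ be for an efficient algorithm?*

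With unit durations, $c=1$ suffices [1]. With arbitrary durations and one common deadline, $c=2$ suffices, by the rounding theorem of Shmoys and Tardos [3]. One might expect a constant when both features are present. Unless NP has randomized quasi-polynomial-time algorithms, the answer is instead $\Theta(\log\log n)$, where $n$ bounds the numbers of robots and tasks.

Theorem 1 gives a centralized randomized algorithm with $c=O(\log\log n)$, in which each copy has its own budget $N_i$. It loses no payoff and misses no deadline. Theorem 2 gives the matching hardness, for robot-dependent durations and deadlines written in binary. Corollary 2 shows unconditionally that the configuration linear program has a gap of the same order. The constants are large, and we have not optimized them.

## II. RELATED WORK

If tasks may be left undone, our problem is a separable assignment problem, for which Fleischer et al. [4] obtain nearly a $1-1/e$ fraction of the optimal payoff. If all tasks must be done, the best earlier bound on $c$ that we know is $O(\log n/\log\log n)$, from randomized rounding [5].

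Böhmová et al. [6] proved that feasibility is NP-complete for machine-dependent intervals that share their finishing time. Armon et al. [7] proved hardness of factor 2 for the related offline assignment of temporary tasks to unrelated machines. Megow and Zondervan [9] use machine copies for a different purpose, namely to eliminate migration.

The closest lower bound is the $\Omega(\log\log n)$ hardness of machine minimization by Chuzhoy and Naor [8]. Their jobs choose among many disjoint time intervals, which a task with one deadline and no release time cannot do. We follow their outline of raising the load once per level, but we need a different gadget. Our starting point is the label cover problem of Khot and Saket [15]. Lemma 8 adapts Varma's test [16] to many colors.

Our algorithm has a random phase that leaves small clusters, followed by a deterministic phase. This scheme goes back to Beck [10] and was used for load balancing in [11], [12]. Exponential load prices appear in [13], and layering of intervals in [17]. Enlarging capacities and using the dual prices to preserve the objective is related to [14]. The new ingredients are a potential for tasks that occupy different robots for different lengths of time, and a counter that exploits the same feature in the lower bound.

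## III. PROBLEM FORMULATION

There are $n_r$ robots and $n_t$ tasks, and $n=\max\{n_r,n_t,3\}$. Deadlines, durations and budgets are positive integers, and payoffs are rational. All numbers are written in binary, and $\log$ has base 2.

A set of tasks is *feasible* for robot $i$ if it has at most $N_i$ members and the robot can execute them one at a time, starting from time zero, within their deadlines. A *$c$-fold assignment* partitions all tasks into at most $c$ feasible sets per robot. Its payoff is the sum of $a_{ij}$ over the assigned pairs.

We consider only pairs with $p_{ij}\le d_j$. Let $s_{ij}=d_j-p_{ij}$ be the latest starting time. If robot $i$ performs task $j$, then by time $\tau$ it must have spent at least

$$q_{ij}(\tau)=\min\{p_{ij},\max\{0,\tau-s_{ij}\}\}\le\tau$$

time on it. The *class* of task $j$ is $\kappa_j=\lfloor\log d_j\rfloor$. Let $\mathcal T$ consist of the numbers $2^{\kappa_j+1}$ and $2^{\kappa_j+2}$ over all tasks. We use the following linear program (LP), whose capacities are deliberately enlarged by a factor of 8:

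$$\max_{x\ge 0}\ \sum_{i,j}a_{ij}x_{ij}$$

$$\text{s.t.}\quad\sum_i x_{ij}=1\quad\forall j, \tag{1}$$

$$\sum_j \frac{x_{ij}}{N_i}\le 8\quad\forall i, \tag{2}$$

$$\sum_j \frac{q_{ij}(\tau)}{\tau}\,x_{ij}\le 8\quad\forall i,\ \tau\in\mathcal T. \tag{3}$$

All coefficients in (2) and (3) lie in $[0,1]$. Every 1-fold assignment satisfies these constraints with 1 in place of 8.

Suppose the LP is feasible, and fix optimal primal and dual solutions. Let $u_j$ be the dual price of task $j$, and let $P$ be the sum of the prices of (2) and (3). The *charge* $y_{ij}$ is the sum, over these constraints, of the price times the coefficient of $x_{ij}$. Thus $0\le y_{ij}\le P$.

*Lemma 1:* We have $\sum_{i,j}x_{ij}y_{ij}=8P$. Suppose an assignment of all tasks uses only pairs with $x_{ij}>0$ and has total charge at least $P$. Then its payoff is at least that of every 1-fold assignment.

*Proof:* Complementary slackness gives the identity. It also gives $a_{ij}=u_j+y_{ij}$ whenever $x_{ij}>0$, so the stated assignment earns at least $\sum_j u_j+P$. A 1-fold assignment has total charge at most $P$. Since $a_{ij}\le u_j+y_{ij}$ for all pairs, it earns at most $\sum_j u_j+P$. ■

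## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

### A. Basic Idea and Concepts

Number the tasks so that $d_1\ge d_2\ge\dots\ge d_{n_t}$. Task $j$ is decided at *step* $j$. Each task receives a few candidate robots. Most tasks can pick one at random, and the others are settled by bids that measure future congestion. We use the parameters

$$K=\lceil2\ln n\rceil,\quad \Delta=192K,\quad h=2100+\lceil4\log\Delta\rceil,$$

$$Q=\lceil3\log\Delta\rceil,\quad \theta=24(Q+1)/K.$$

*Tickets.* Task $j$ independently draws $K$ robots from the distribution $(x_{ij})_i$. Each draw is a *ticket*, which inherits the duration, class and charge of its pair. The draw is *good* if, in every constraint (2) or (3), the coefficients of all tickets sum to at most $16K$. Tickets are ordered by their tasks, with ties broken arbitrarily. We write $e\prec f$ for this order.

*Lanes.* For each robot and class, sort the tickets by nonincreasing duration and cut the list into groups of $64K$. The last group may be smaller. The first groups of all classes together form the robot's *main lane*. Every other group is a separate *side lane*. Also cut each main lane, in the order $\prec$, into *blocks* of $16K$ tickets. The last block may be smaller.

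*Lives.* A ticket $e$ of task $j$ is *alive* from step $j$ through step $\operatorname{end}(e)$. In a side lane, $\operatorname{end}(e)=n_t$. In the main lane of robot $i$, it is the later of two steps:

(i) the last step $t$ with $d_t>s_{ij}$;

(ii) the step of the last ticket in the block of $e$.

*Layers.* Within a lane, take the tickets whose lives are maximal under inclusion. Select a minimal subfamily of them that covers every step covered by the lane. This is layer 1. Remove it and repeat to obtain layers $2,3,\dots$.

*Gaps.* Let $T$ be a set of tickets in one lane, listed in the order $\prec$. A member is a *record* if it ends strictly before all earlier members. Let $\operatorname{end}(T)$ be the earliest end in $T$. For a ticket $e$ of the lane that follows all members of $T$, define its *gap after $T$* as follows.

(a) If $e$ is a record of $T+e$, the gap is the layer of $e$ minus the layer of the last record of $T$. We subtract zero if $T$ is empty.

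(b) Otherwise, the gap is the number of tickets $f\preceq e$ in the lane that follow all members of $T$ and have $\operatorname{end}(f)\ge\operatorname{end}(T)$.

Define weights by $g(\emptyset)=1$ and $g(T+e)=g(T)(1+\theta)^{-\mathrm{gap}}$.

### B. Algorithm Design

*Random phase.* Process the tasks in order. A ticket of task $j$ is *blocked* if, at step $j$, its lane contains at least $h$ living tickets taken by earlier tasks in this phase. Task $j$ picks a uniformly random ticket as its *first choice*, and takes it if it is not blocked. Otherwise, if at least $K/2$ of its tickets are unblocked, it takes one of those uniformly at random. In the remaining case the task is *postponed*, and it *keeps* its blocked tickets, of which there are more than $K/2$.

At step $t$, consider the lanes that contain a living kept ticket. Join two of them if they contain living kept tickets of the same task. The connected components are the *clusters* at step $t$.

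*Bidding phase.* Process the postponed tasks in order. A ticket taken in this phase is called a *winner*. For each kept ticket $e$ of the current task $j$ and each step $t\ge j$, the bid is

$$w_e(t)=\sum_T g(T+e).$$

Here $T$ ranges over all sets of earlier winners in the lane of $e$ that are alive at $t$, including the empty set. If $e$ is not alive at $t$, the bid is zero. In particular, all bids vanish at $t=n_t+1$. Each bid is nonincreasing in $t$.

Let $S_j(t)$ be the average bid of the kept tickets of $j$. For $\nu=0,\dots,Q$, let $t_\nu$ be the first $t\ge j$ with $S_j(t)\le2^\nu$. The winner is a kept ticket minimizing

$$\sum_{\nu=0}^Q2^{-\nu}w_e(t_\nu). \tag{4}$$

**Algorithm 1**

1. Solve the LP and its dual. If the LP is infeasible, report that no 1-fold assignment exists.
2. Draw the tickets. Repeat until the draw is good, and then form the lanes.
3. Run the random phase. If some cluster has more than $K$ lanes, return to line 2.
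4. Run the bidding phase. If the taken tickets have total charge below $P$, return to line 2.
5. Distribute the tasks among copies as in Lemma 2.

### C. Performance Analysis

We first show that low congestion in the lanes gives a feasible schedule. We then bound the congestion of each phase, and finally the payoff. Lemmas 2–5 assume a good draw.

*Lemma 2:* At most $\Delta$ tickets are alive in any lane at any step. Suppose each task takes one ticket, and at most $H$ taken tickets are alive in any lane at any step. Then these choices yield a $2H$-fold assignment.

*Proof:* A side lane has at most $64K$ tickets. Consider a main lane at step $t$, and put $\kappa=\kappa_t$.

At most two blocks span step $t$, since task $t$ has only $K$ tickets. So at most $32K$ tickets are alive because of (ii). A ticket alive because of (i) has class at least $\kappa$. Classes $\kappa$ and $\kappa+1$ contribute at most $128K$ tickets. Such a ticket of higher class has $s_{ij}<2^{\kappa+1}$ and $d_j\ge2^{\kappa+2}$. Its coefficient in (3) for $\tau=2^{\kappa+2}$ therefore exceeds $1/2$, so there are at most $32K$ of these. The total is at most $192K$.

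Now color the taken tickets of the main lane of robot $i$ with $H$ colors, so that tickets of one color have disjoint lives. This is possible because lives are intervals. By (i), the execution intervals $(s_{ij},d_j]$ of one color are disjoint. By (ii), each color has at most one ticket per block. By goodness in (2), there are at most $N_i$ blocks. Each color is therefore feasible.

Each side lane has at most $H$ taken tickets, so it remains to show that any set with at most one ticket per side lane of robot $i$ is feasible. Each side lane is preceded by a full group, so there are at most $N_i/4$ side lanes. Its longest duration is at most the average duration in that preceding group. The tickets of class $\kappa$ have total duration at most $16K\cdot2^{\kappa+1}$. Hence one ticket from each side lane of this class needs total time at most $2^{\kappa-1}$. Execute these during $[2^{\kappa-1},2^\kappa]$. This meets their deadlines, and different classes do not interfere. ■

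*Lemma 3:* In every lane and at every step $t$:

(a) For every $T$, we have $\sum_e g(T+e)\le 3g(T)/\theta$, where the sum is over the tickets $e$ that follow $T$ and are alive at $t$.

(b) If all members of $T$ are alive at $t$, then $g(T)\ge \exp(-2\theta\Delta)$.

*Proof:* Among three intervals with a common point, one lies in the union of the other two. By minimality, at most two tickets of a layer are alive at any step. Removing a layer lowers the count at every covered step, so there are at most $\Delta$ layers. If $f\prec e$ and $\operatorname{end}(f)>\operatorname{end}(e)$, then the life of $f$ strictly contains that of $e$, so $e$ lies in a later layer. Thus all gaps are positive integers.

For fixed $T$, a given gap is attained by at most two living tickets of the record type and at most one ticket of the other type. Part (a) follows from $\sum_{a\ge1}(1+\theta)^{-a}=1/\theta$.

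For (b), the gaps of the records telescope to at most $\Delta$. The other gaps count disjoint sets of tickets. Each counted ticket starts no later than a member of $T$ and ends no earlier than a member of $T$, so it is alive at $t$. These gaps also sum to at most $\Delta$. ■

*Lemma 4:* In the random phase, at most $h$ taken tickets are alive in any lane at any step. Each ticket is blocked with probability at most $\Delta^{-4}$. With probability at least $1-n^{-5}$, every cluster has at most $K$ lanes.

*Proof:* The first claim holds because only unblocked tickets are taken.

Given the past, any particular ticket is taken with probability at most $2/K$. Hence any fixed $z$ tickets are all taken with probability at most $(2/K)^z$. A ticket is therefore blocked with probability at most

$$\binom{\Delta}{h}(2/K)^h\le(384\mathrm e/h)^h\le2^{-h}\le\Delta^{-4}.$$

Fix a step $t$. Let $G_t$ join two lanes if they contain living tickets of the same task. This graph depends only on the draw, and its degree is at most $\Delta^2$. Call a lane *bad* if it contains a blocked ticket alive at $t$. Every cluster is a connected set of bad lanes in $G_t$.

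The badness of a lane is witnessed by one of at most $\Delta$ living tickets, together with $h$ taken tickets that block it. Witnesses in different lanes are disjoint. So any $K$ given lanes are all bad with probability at most $(\Delta\cdot\Delta^{-4})^K$.

A lane lies in at most $(\mathrm e\Delta^2)^K$ connected sets of size $K$. There are at most $n$ steps and at most $nK\le n^2$ lanes. The probability that a connected set of $K$ bad lanes exists at some step is thus at most $n^3(\mathrm e/\Delta)^K\le n^3\mathrm e^{-4K}\le n^{-5}$. ■

*Lemma 5:* If every cluster has at most $K$ lanes, then $O(\log\Delta)$ winners are alive in any lane at any step.

*Proof:* For a lane $L$, let $\Psi_L(t)$ be the sum of $g(T)$ over all nonempty sets $T$ of its winners so far that are alive at $t$. Grouping these sets by their last member shows that $\Psi_L(t)$ is the sum of the bids $w_e(t)$ of those winners. We prove by induction over the postponed tasks that

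$$1+\Psi_L(t)\le2^Q\quad\text{for all }L\text{ and }t. \tag{5}$$

Suppose (5) holds before task $j$. Then all its bids are at most $2^Q$. The average of (4) over its kept tickets is at most $Q+1$, so the winner $e$ satisfies $w_e(t_\nu)\le(Q+1)2^\nu$ for every $\nu$.

Given $t\ge j$, take the least $\nu\ge0$ with $S_j(t)\le2^\nu$. Then $\nu\le Q$, $t\ge t_\nu$ and $2^\nu\le2S_j(t)+1$. Since bids are nonincreasing,

$$w_e(t)\le(Q+1)\bigl(2S_j(t)+1\bigr). \tag{6}$$

Thus one choice is competitive at all future steps simultaneously.

Fix a step $t$ and a cluster at that step. Let $\Psi$ be the sum of $\Psi_L(t)$ over the cluster after task $j$ is processed. At most $K\Delta$ processed tasks have a living kept ticket in the cluster. All living kept tickets of such a task lie in the cluster, and the task keeps more than $K/2$ tickets in total. Summing (6) over these tasks gives

$$\Psi\le(Q+1)\Bigl(\frac4K\sum_f w_f(t)+K\Delta\Bigr),$$

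where $f$ ranges over their living kept tickets.

Expand each bid and apply Lemma 3(a) to each set $T$. The bids in lane $L$ then sum to at most $3(1+\Psi_L(t))/\theta$. By the choice of $\theta$,

$$\Psi\le\tfrac12(K+\Psi)+(Q+1)K\Delta.$$

Hence $\Psi\le K+2(Q+1)K\Delta\le\Delta^3-1$, which proves (5).

If $z$ winners are alive together in a lane, Lemma 3(b) and (5) give $2^z\exp(-2\theta\Delta)\le2^Q$. Since $\theta\Delta=O(Q)$, we obtain $z=O(Q)$. ■

***Theorem 1:*** Algorithm 1 runs in expected polynomial time. It either correctly reports that no 1-fold assignment exists, or returns an $O(\log\log n)$-fold assignment whose payoff is at least that of every 1-fold assignment.

*Proof:* Lemmas 2, 4 and 5 bound the number of copies by $O(\log\Delta)=O(\log\log n)$. Lemma 1 and the test in line 4 give the payoff. A bid is a sum over $2^{O(\log\Delta)}$ sets, so each trial takes polynomial time. It remains to bound the failure probability of a trial.

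There are at most $3n^2$ constraints (2) and (3). By the Chernoff bound, the draw fails to be good with probability at most $3n^2\mathrm e^{-8K/3}\le1/9$. Line 3 fails with probability at most $n^{-5}$.

If $P=0$, line 4 cannot fail. Otherwise, imagine that first choices are made for every draw, good or not, and let $Z_0$ be their total charge. They are independent, with distributions $(x_{ij})_i$. By Lemma 1, $Z_0$ has mean $8P$ and variance at most $8P^2$. Chebyshev's inequality gives $\Pr[Z_0<2P]\le2/9$.

Let $Z_1$ be the total charge of the blocked first choices, with $Z_1=0$ if the draw is not good. Given the draw, whether a ticket of task $j$ is blocked is independent of the first choice of $j$. Lemma 4 gives $\mathbb E Z_1\le8P\Delta^{-4}$, so $\Pr[Z_1>P]\le8\Delta^{-4}$.

The final charge is at least $Z_0-Z_1$. The four failure probabilities sum to less than $1/2$. ■

*Corollary 1:* The least $c$ for which a $c$-fold assignment exists can be approximated within $O(\log\log n)$ in expected polynomial time.

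*Proof:* For $c=1,\dots,n_t$, run Algorithm 1 with every robot repeated $c$ times, and stop at the first success. ■

## V. HARDNESS RESULTS

The notation introduced in Section IV is not used here. All payoffs are zero, and all budgets equal $n_t$.

### A. Instances on Trees

A *tree instance* is an ordered rooted tree whose nodes hold tasks. Each task has a set of eligible robots, and tasks at the same node have disjoint sets. An eligible pair is called an *option*. Each option *covers* the subtrees of an initial segment of the children of its node. Given an assignment, the *load* of a robot at a node is the number of its chosen options that cover that node.

*Lemma 6:* A tree instance can be converted in polynomial time into an instance of our problem, with deadlines of $O(n_t)$ bits, such that:

(a) If each task can be assigned to a robot of load zero at the task's node, then a 1-fold assignment exists.

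(b) If every assignment produces load at least $c$ somewhere, then no $(c-1)$-fold assignment exists.

*Proof:* Number the tasks in preorder. For an option $(i,j)$, let $e_{ij}$ be the last task that it covers, or $j$ if it covers none. Put $d_j=4^{n_t-j+1}$ for $j\le n_t+1$, and set

$$p_{ij}=d_j-d_{e_{ij}+1}\ge\tfrac34d_j.$$

For ineligible pairs, set $p_{ij}=d_j+1$.

Let $j<j'$ both be eligible for robot $i$. If $(i,j)$ covers the node of $j'$, then $j'\le e_{ij}$. Hence $p_{ij'}\ge3d_{e_{ij}+1}$ and $p_{ij}+p_{ij'}>d_j$, so the two tasks cannot share a copy. Otherwise $j'>e_{ij}$, and their intervals $(d_{e_{ij}+1},d_j]$ and $(d_{e_{ij'}+1},d_{j'}]$ are disjoint. This proves (a).

Among options of one robot that cover a common node, each higher option covers the nodes of the lower ones. They therefore conflict pairwise, which proves (b). ■

### B. The Counter

The counter is a tree instance with parameters $B$ and $c$. A *state* is a node with a list of $B$ *helper* robots, carrying values

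$$c-1\ge\omega_1\ge\dots\ge\omega_B\ge0.$$

The root has $B$ new helpers of value zero. Each state holds one task, eligible for its $B$ helpers, and has $B$ children. The option on helper $b$ covers children $1,\dots,b$.

The list of child $b$ consists of the helpers of value greater than $\omega_b$, then helper $b$ with value $\omega_b+1$, and then enough new helpers of value zero to reach length $B$. If $\omega_b+1=c$, this child is an *overflow leaf* and holds no task.

We record two properties.

(C1) The value list increases lexicographically along every path. Hence a path has at most $\binom{B+c}{c}$ states, and the tree has at most $(B+1)^{\binom{B+c}{c}}$ nodes.

(C2) Consider a helper in the list of a node. Its options that cover the node are exactly those at ancestors where the path passed through this helper's child. Their number equals its value. Indeed, every other helper retained in child $b$ had a position before $b$, so its option does not cover that child.

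By (C2), if we follow an assignment down the tree, always entering the child of the chosen helper, then values equal loads. So the counter alone forces load $c$.

We will also allow tasks to *exit* to other robots. A *plan* selects, at each state, either a helper or the exit. It is *safe* if every helper it selects has load zero at that state.

For the reduction, take $c$ sufficiently large and put

$$B=1024c,\qquad k=64c,\qquad L=2^{14c}.$$

Then $\binom{B+c}{c}\le(1025\mathrm e)^c\le2^{12c}$. So the counter has $\Gamma\le2^{2^{13c}}$ nodes.

*Lemma 7:* There is a family of safe plans, indexed by $(\mathbb F_2^k)^{24}$, such that at most $L$ plans exit at any one state. It can be found in expected time polynomial in $\Gamma$ and $2^k$.

*Proof:* Generate each plan independently, from the root down. If at least $B/2$ helpers of a state have positive load, exit. Otherwise, select a uniformly random helper of load zero.

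Fix a state. By (C2), exiting there requires at least $B/2$ coincidences among at most $Bc$ specified ancestors. A coincidence means that the plan selects the helper through whose child the path continues. Each has conditional probability at most $2/B$. The exit probability is therefore at most

$$\binom{Bc}{B/2}(2/B)^{B/2}\le(4\mathrm ec/B)^{B/2}\le2^{-3B}\le2^{-24k}.$$

There are $2^{24k}$ independent plans, so at least $L$ of them exit at this state with probability at most $1/L!\le2^{-L}$. Since $\Gamma2^{-L}\le1/2$, the family has the required property with probability at least $1/2$. The property can be checked directly. ■

We call the elements of $\mathbb F_2^k$ *colors*. For a state $s$, let $\Lambda(s)$ be the set of colors that occur in the index of some plan exiting at $s$. Then $|\Lambda(s)|\le24L$.

### C. A Test for Hidden Colors

We use the following result of Khot and Saket [15, Theorem 7.2], restated in [16, Theorem 2.2]. We weaken its exponents to a single constant.

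*Label cover theorem:* There are a constant $\gamma\in(0,1)$ and a quasi-polynomial-time reduction from 3-SAT that produces the following data:

- a biregular bipartite graph $(U,V,E)$ with at most $N$ vertices per side, where $N$ is at least the formula size and at most quasi-polynomial in it;
- parameters $m,r\le(\log N)^{1/\gamma}$, $R\ge(\log N)^\gamma$ and $\delta\le2^{-(\log N)^\gamma}$;
- for each $v\in V$, a linear space $C_v$ of symmetric $m\times m$ matrices over $\mathbb F_2$;
- for each edge, a linear map $\pi_{uv}$ from $m\times m$ to $r\times r$ matrices that preserves symmetry.

If the formula is satisfiable, there are vectors $\xi_u\in\mathbb F_2^r$ and $\xi_v\in\mathbb F_2^m$ such that $(\xi_v)_m=1$, $\xi_v\xi_v^\top\in C_v$, and $\pi_{uv}(\xi_v\xi_v^\top)=\xi_u\xi_u^\top$ on every edge.

Call symmetric labels $M_u,M_v$ *admissible* if they have rank at most $R$, with $M_v\in C_v$ and $(M_v)_{mm}=1$. If the formula is unsatisfiable, admissible labels satisfy $\pi_{uv}(M_v)=M_u$ on at most a $\delta$ fraction of the edges.

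We may assume that every $v$ has an admissible label. Otherwise, exhaustive search over $\xi_v$ shows that the formula is unsatisfiable.

Let $\mathcal X$ consist of the pairs $(v,X)$, where $v\in V$ and $X$ is a linear map from $C_v$ to $\mathbb F_2^k$. We represent such a map by $k$ matrices, as $M\mapsto(\langle X_\ell,M\rangle)_{\ell\le k}$. Thus $|\mathcal X|\le N2^{km^2}$. Let $\mu$ be the distribution that picks $v$ uniformly and then $X$ uniformly.

*Lemma 8:* For each color $z$, there is a distribution $\mathcal D_z$ on $\mathcal X^{24}$, whose support can be listed in time polynomial in $N$, $2^{km^2}$ and $2^{kr^2}$, with these properties.

(a) If the formula is satisfiable, there is a coloring $\chi:\mathcal X\to\mathbb F_2^k$ such that, for every $z$, each tuple in the support of $\mathcal D_z$ has four entries whose colors sum to $z$.

(b) If it is unsatisfiable, then for every $A\subseteq\mathcal X$, a tuple drawn from $\mathcal D_z$ lies entirely in $A$ with probability at least $\mu(A)^{24}-\eta$, where $\eta=k\delta+2^{-R/6}$.

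*Proof:* Choose a uniform $u\in U$ and independent uniform neighbors $v_0,v_1$. Let $\pi_0,\pi_1$ be the edge maps and $\pi_0^*,\pi_1^*$ their adjoints. Choose uniform $r\times r$ matrices $F_1,\dots,F_k$.

For each side $\sigma\in\{0,1\}$, choose uniform vectors $f_{\sigma1}\in\mathbb F_2^m$ and $g_{\sigma1},g_{\sigma2}\in\mathbb F_2^r$. Put $f_{\sigma2}=f_{\sigma1}+e_m$ and $g_{\sigma3}=g_{\sigma1}+g_{\sigma2}$, where $e_m$ is the last unit vector.

For each of the twelve triples $(\sigma,a,b)$ with $a\le2$ and $b\le3$, output the two entries $(v_\sigma,X)$ and $(v_\sigma,X+D)$. Here $X$ is uniform and

$$D_\ell=f_{\sigma a}f'^{\top}+\pi_\sigma^*\bigl(F_\ell+g_{\sigma b}g'^{\top}\bigr)+\sigma z_\ell\,e_me_m^\top.$$

The map $X$ is fresh for every triple. The uniform vectors $f',g'$ are fresh for every triple and every $\ell$.

For (a), put $\chi(v,X)=X(\xi_v\xi_v^\top)$. On each side, some $f_{\sigma a}$ is orthogonal to $\xi_{v_\sigma}$, and some $g_{\sigma b}$ is orthogonal to $\xi_u$. The two colors of that triple sum to $(\langle F_\ell,\xi_u\xi_u^\top\rangle)_\ell+\sigma z$. Adding the two sides gives $z$.

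For (b), let $A_v$ be the indicator of $A$ on the maps belonging to $v$. Its Fourier characters are indexed by $\alpha\in C_v^k$, and $\sum_\alpha\widehat A_v(\alpha)^2\le1$.

Expand the required probability. Averaging over each $X$ leaves one character $\alpha^{\sigma ab}$ per triple, with weight $\widehat A_{v_\sigma}(\alpha^{\sigma ab})^2$. Write $\alpha^\sigma=\sum_{a,b}\alpha^{\sigma ab}$. Averaging over the remaining choices multiplies the product of the twelve weights by three factors:

- the indicator that $\pi_0(\alpha^0_\ell)=\pi_1(\alpha^1_\ell)$ for all $\ell$;
- the probability that $f_{\sigma a}^\top\alpha^{\sigma ab}_\ell=0$ and $g_{\sigma b}^\top\pi_\sigma(\alpha^{\sigma ab}_\ell)=0$ for all indices;
- the sign $(-1)^{\sum_\ell z_\ell(\alpha^1_\ell)_{mm}}$.

By biregularity and Jensen's inequality, the term in which all characters vanish contributes at least $\mu(A)^{24}$. We now bound the negative terms.

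Suppose some $\alpha_\ell^{\sigma ab}$, or its image under $\pi_\sigma$, has rank greater than $R/6$. Since each $f_{\sigma a}$ and $g_{\sigma b}$ is uniform, the second factor is at most $2^{-R/6}$. All such terms together have absolute value at most $2^{-R/6}$.

Every other negative term has an index $\ell$ with $(\alpha_\ell^1)_{mm}=1$. Fix $\ell$ and label the graph randomly. Each $v$ samples six characters with probabilities $\widehat A_v(\alpha)^2$ and takes the sum of their $\ell$-th components. Each $u$ independently does the same at a random neighbor and applies the edge map. Failed samples and inadmissible labels are replaced by arbitrary admissible labels.

The total weight of the remaining negative terms for this $\ell$ is at most the expected fraction of satisfied edges, which is at most $\delta$. Summing over $\ell$ proves (b). ■

### D. The Reduction

***Theorem 2:*** There is a constant $\varepsilon>0$ with the following property. Suppose a randomized polynomial-time algorithm, given any instance that has a 1-fold assignment, finds with probability at least $2/3$ an assignment using at most $\max\{1,\varepsilon\log\log n\}$ copies per robot. Then NP has randomized quasi-polynomial-time algorithms. This holds even for zero payoffs, nonbinding budgets, and deadlines of $O(n)$ bits.

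*Proof:* Start from a large 3-SAT formula, and put $c=\lfloor(\gamma/20)\log\log N\rfloor$. Fix the plans of Lemma 7. We build a tree instance whose *main robots* are the elements of $\mathcal X^c$.

*Construction.* A *stage node* of height $h$ holds no tasks. It carries a prefix $\mathbf x\in\mathcal X^h$ and a set $\Lambda$ of at most $24Lh$ colors. The root has height zero and $\Lambda=\emptyset$. Stage nodes of height $c$ are leaves.

Consider a stage node of height $h<c$. Since $|\Lambda|\le24Lc\le2^{15c}$, we have $|\Lambda|^4<2^k$. Choose a color $z\notin\Lambda+\Lambda+\Lambda+\Lambda$. For every tuple $(x^1,\dots,x^{24})$ in the support of $\mathcal D_z$, attach a copy of the counter tree, modified as follows.

- Every suffix $\mathbf y\in\mathcal X^{c-h-1}$ has its own helpers in this copy, and its own task at every state.
- Every state $s$ receives 24 *exit children*, placed before its other children. Exit child $a$ is a stage node with prefix $(\mathbf x,x^a)$ and color set $\Lambda\cup\Lambda(s)$.
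- The task of $\mathbf y$ is also eligible for the main robots $(\mathbf x,x^a,\mathbf y)$, for $a=1,\dots,24$. These options cover only the exit children.
- The option on helper $b$ covers the exit children and the first $b$ counter children.

*Satisfiable case.* Give the main robot $(x_1,\dots,x_c)$ the color $\sum_i\chi(x_i)$. We assign tasks from the root down and maintain this invariant: at a stage node $(\mathbf x,\Lambda)$, every main robot with prefix $\mathbf x$ and color outside $\Lambda$ has load zero.

Fix an attached counter and a suffix $\mathbf y$. The colors of its 24 main robots are the colors $\chi(x^a)$ plus a common shift. By Lemma 8(a), four of them sum to $z$. By the choice of $z$, one of these robots has color outside $\Lambda$, and hence load zero. Its load stays zero at every state of this counter, because the counter's options on main robots cover only exit children.

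Follow the plan indexed by these 24 colors, and use that robot whenever the plan exits. Every task then goes to a robot of load zero. A main robot gains load at an exit child of $s$ only if the plan exits at $s$, in which case its color lies in $\Lambda(s)$. The invariant is preserved, and Lemma 6(a) gives a 1-fold assignment.

*Unsatisfiable case.* Suppose some assignment keeps all loads below $c$. Define

$$\rho_0=1,\qquad \rho_{h+1}=\rho_h^{24}/(48\Gamma).$$

For $h\le c$, we have

$$\log(1/\rho_h)\le24^h\log(48\Gamma)\le2^{18c}\le(\log N)^{0.9\gamma}.$$

For large $N$, it follows that $\eta\le\rho_{h+1}\le\rho_h^{24}/2$ whenever $h<c$.

We claim that for each $h$ there is a stage node of height $h$ at which the main robots extending its prefix have load at least $h$, on a set of suffixes of $\mu^{c-h}$-measure at least $\rho_h$. This is trivial for $h=0$.

Given such a node with $h<c$, let $A_{\mathbf y}$ be the set of $x$ for which $(\mathbf x,x,\mathbf y)$ has load at least $h$ there. By Lemma 8(b) and Jensen's inequality, a random tuple lies entirely in $A_{\mathbf y}$, for a random $\mathbf y$, with probability at least $\rho_h^{24}-\eta\ge\rho_h^{24}/2$. Fix a tuple for which the suffixes $\mathbf y$ with this property have at least that measure.

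For each such $\mathbf y$, follow its assigned helpers down the counter of this tuple. By (C2), the walk cannot reach an overflow leaf. It therefore reaches a state $s$ whose task is assigned to a main robot $(\mathbf x,x^a,\mathbf y)$. That robot has load at least $h+1$ at exit child $a$ of $s$. There are at most $24\Gamma$ pairs $(s,a)$, so one pair serves a set of suffixes of measure at least $\rho_{h+1}$. This proves the claim.

At height $c$, the claim gives a robot of load at least $c$, a contradiction. By Lemma 6(b), no $(c-1)$-fold assignment exists.

*Size.* The tree has $(|\mathcal X|\Gamma)^{O(c)}$ nodes. Each node holds at most $|\mathcal X|^c$ tasks, and each task has at most $B+24$ options. Both $\log|\mathcal X|$ and $\log\Gamma$ are polylogarithmic in $N$. The construction therefore takes expected quasi-polynomial time, and $\log\log n=O(c)$.

For a small enough $\varepsilon$, the assumed algorithm uses at most $c-1$ copies on satisfiable formulas. Running it and checking its output decides 3-SAT. ■

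The counter also gives an unconditional bound. The *configuration LP* asks for a probability distribution over the feasible sets of each robot, such that every task is covered with total probability one.

*Corollary 2:* There are arbitrarily large instances whose configuration LP is feasible, but in which every assignment needs $\Omega(\log\log n)$ copies of some robot.

*Proof:* Apply Lemma 6 to the counter alone, with $B=c$. Every assignment needs $c$ copies, and (C1) gives $n\le c(c+1)^{4^c}$.

By (C2), each option conflicts with at most $c-1$ earlier options of its robot. Greedy coloring therefore splits each robot's options into $c$ feasible sets. Give each set probability $1/c$. Every task has $c$ options, so it is covered with total probability one. ■

## VI. SUMMARY

We determined how many copies of each robot an efficient algorithm needs in order to finish all tasks within their deadlines when durations depend on the robot. With $O(\log\log n)$ copies, each having the original budget, a randomized algorithm meets every deadline and matches the optimal payoff of the original fleet. For deadlines written in binary, this order is best possible unless NP has randomized quasi-polynomial-time algorithms.

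*Future work:* Each rounding decision involves only the $O(\log n)$ robots that hold tickets of the task. However, we solve the LP and test the restart conditions centrally, and we have not analyzed a fully distributed implementation. Our lower bound does not address robot-independent durations or polynomially bounded deadlines, where fewer copies may suffice.
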